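# Mini-Batch Newton Methods for SVMs: Speedups without the Spectral Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far mini-batching can shorten the training of a $\lambda$-regularized SVM to accuracy $\epsilon$. Writing $K=1/(\lambda\epsilon)$, we give a method that needs $\tilde O(K/b+K^{1/5})$ rounds, each of which solves one linear system on $b$ examples in polylogarithmic parallel time. The speedup is linear up to $b=K^{4/5}$ *whatever the spectral norm of the data*, and the dimension-free parallel time drops from $\tilde O(K^{1/3})$ to $\tilde O(K^{1/5})$. The guarantees concern the nonsmooth hinge-loss objective and extend to the duality gap.

## 1 Introduction

Linear Support Vector Machines (SVMs) are commonly trained one random example at a time, using Pegasos (Shalev-Shwartz et al., 2011) or stochastic dual coordinate ascent (SDCA; Shalev-Shwartz & Zhang, 2013). About
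$$K:=\frac1{\lambda\epsilon}$$
steps suffice for accuracy $\epsilon$. The steps are cheap, but each must wait for the previous one.

Mini-batches of $b$ examples can shorten this chain. Takáč et al. (2013) proved that mini-batched Pegasos needs $O(\beta_bK/b)$ iterations. They also proved that a safe form of mini-batched SDCA reaches duality gap $\epsilon$ on $n$ examples in $\tilde O(n/b+\beta_bK/b)$ iterations. Here $\beta_b\asymp1+b\sigma^2$, and $\sigma^2\le1$ is the spectral norm of the second-moment matrix of the data. The guaranteed speedup therefore stops at $b\approx1/\sigma^2$, which is a constant when the data have one dominant direction.

In this paper we remove the dependence on $\sigma$ by solving linear systems within each mini-batch. The main new ingredient is a smoothing of the loss that *changes with the history of each example*.

In Section 3 we give a method that, after $2T$ mini-batches and an expected $O(T\log^2T)$ linear systems, has expected suboptimality
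$$O\Big(\frac1{\lambda bT}+\frac1{\lambda T^5}\Big)$$
(Theorem 1). The corresponding Pegasos bound is $O\big(\frac1{\lambda bT}+\frac{\sigma^2}{\lambda T}\big)$, and the first term cannot be improved. In Section 4 we obtain a dual certificate at the cost of logarithmic factors and one pass over the data (Theorem 2).

The improvement is in rounds and parallel time. Our rounds use more arithmetic than Pegasos iterations, and we do not improve the serial runtime.

**Related Work.** The table lists round counts, up to logarithmic factors. The three middle rows result from applying the cited method to a smoothed hinge loss (Nesterov, 2005), with restarts where needed.

| Method | Rounds |
|---|---|
| Mini-batched Pegasos (Takáč et al., 2013) | $K/b+\sigma^2K$ |
| Accelerated SGD (Ghadimi & Lan, 2013) | $K/b+\sigma\sqrt K$ |
| Katyusha (Allen-Zhu, 2018a) | $(n+\sqrt{nK})/b+\sigma\sqrt K$ |
| Ball acceleration, full batch (Carmon et al., 2020) | $K^{1/3}$ |
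| This paper | $K/b+K^{1/5}$ |

Ball acceleration also solves a linear system in each round, and its exponent $1/3$ is the best published dimension-free one that we know of. For the related hard-margin problem, where $\gamma^{-2}$ plays the role of $K$ at margin $\gamma$, Karmarkar et al. (2026) obtain parallel time $\tilde O(\gamma^{-2/3})$. The same exponent is nearly optimal for bilinear problems accessed through matrix-vector products (see Karmarkar et al., 2025). We form Gram matrices, so that limit does not apply here. The bounds for interior-point methods and for general parallel convex optimization (Jambulapati et al., 2024) grow polynomially with the size or dimension of the problem.

Wang et al. (2017) obtain the rate $1/(\lambda bT)$ for every $b$ by solving a proximal problem on each mini-batch. For the hinge loss that problem is itself an SVM. Thus our count of mini-batches is not new on its own; the count of linear systems is.

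We borrow several ideas. The stability argument adapts that of Wang et al. The use of small steps in accelerated proximal methods comes from Monteiro & Svaiter (2013) and Carmon et al. (2020), and the Hessian stability condition goes back to Bach (2010). Our smoothing draws on reweighted least squares and multiplicative weights (Christiano et al., 2011; Ene & Vladu, 2019), and resembles the modified barrier of Polyak (1992). Section 4 uses recursive regularization (Allen-Zhu, 2018b; Foster et al., 2019).

## 2 Support Vector Machines

Given examples $x_i\in\mathbb R^d$ with $\|x_i\|\le1$ and labels $y_i\in\{\pm1\}$, the primal and dual objectives are
$$P(w):=\frac1n\sum_{i=1}^n[1-y_i\langle w,x_i\rangle]_++\frac\lambda2\|w\|^2,\qquad D(\alpha):=\frac1n\sum_{i=1}^n\alpha_i-\frac\lambda2\|w(\alpha)\|^2,$$
where $\alpha\in[0,1]^n$ and $w(\alpha):=\frac1{\lambda n}\sum_i\alpha_iy_ix_i$.

We work with a more general objective. Let $\xi=(a,c,g)$ be random, with $\|a\|\le1$, $\|g\|\le1$ and $\mathbb E|c|<\infty$. Define the residual $r_\xi(w):=\langle a,w\rangle-c$ and, for a center $o\in\mathbb R^d$,
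$$F(w):=\mathbb E_\xi\big[\,|r_\xi(w)|+\langle g,w\rangle\,\big]+\frac\lambda2\|w-o\|^2.\tag{1}$$
Take $i$ uniform, $a=y_ix_i/2$, $c=1/2$, $g=-a$ and $o=0$. Since $[1-s]_+=\frac12|s-1|+\frac12(1-s)$, this gives $P=F+\frac12$.

A *mini-batch* consists of $b$ independent draws of $\xi$, so we sample with replacement. A *round* works on one mini-batch. It computes inner products among the examples and stored iterates, forms linear combinations, and solves at most one $b\times b$ linear system. We assume exact real arithmetic. A nonsingular $b\times b$ system can be solved in parallel time $O(\log^2b)$ with polynomially many processors (Csanky, 1976). A round thus takes polylogarithmic parallel time, as an iteration of mini-batched Pegasos does.

The following lemma lets us replace $\mathbb Eg$ by an estimate.

**Lemma 1.** *If $f$ is $\lambda$-strongly convex and $f_1-f$ is $\zeta$-Lipschitz, then for every $w$,*
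$$f_1(w)-\inf f_1\le2\big(f(w)-\min f\big)+\zeta^2/\lambda.$$

*Proof.* Let $u$ minimize $f$. For every $v$,
$$\zeta\|v-u\|\le\tfrac\lambda2\|v-u\|^2+\tfrac{\zeta^2}{2\lambda}\le f(v)-f(u)+\tfrac{\zeta^2}{2\lambda}.$$
Hence $-\frac{\zeta^2}{2\lambda}\le f_1(v)-f_1(u)\le2(f(v)-f(u))+\frac{\zeta^2}{2\lambda}$. Use the upper bound at $w$ and the lower bound for the infimum. ∎

## 3 Mini-Batches in a Primal Newton Method

### 3.1 Naive Smoothing

We start with a rough calculation, which is not used in the proofs. Smoothing $|r|$ to accuracy $\epsilon$ gives a loss whose curvature is stable only over intervals of length about $\epsilon$. In an accelerated proximal method with $T$ steps, a typical step moves a residual at most about $\epsilon\sqrt{K/T^3}$ from its extrapolated value. Newton's method handles such a step quickly when this distance is below $\epsilon$, which leads to $T=K^{1/3}$.

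If the curvature were stable over intervals of length $T\epsilon$, the same calculation would give $T=K^{1/5}$. An ordinary smoothing of that width is too inaccurate. Instead, we allow the surrogate loss to have slopes of order $T$, and require only that the *running average* of each example's absolute slopes stay below one.

### 3.2 Budgeted Smoothing

For $t\ge1$ set
$$\tau_t:=\frac{10}{t+9},\qquad\mu_t:=\frac1\lambda\Big(\frac{64\tau_t}b+\tau_t^5\Big),\qquad\delta_t:=\frac{\tau_t^{10}}{22\lambda}.\tag{2}$$
For $t\ge2$ we have $\tau_t/\tau_{t-1}=1-\tau_t/10$, so
$$(1-\tau_t/2)\,\mu_{t-1}\le\mu_t\le\mu_{t-1}.\tag{3}$$
Since $\tau_1=1$, every term multiplied by $1-\tau_1$ is read as zero.

Let $w^{(1)},w^{(2)},\dots$ be the iterates. Every possible $\xi$, sampled or not, has a *budget* $B_t$, starting from $B_1=1$. Suppressing the dependence on $\xi$, define
$$\rho_t(r):=\frac{\mu_t+\tau_t|r|}{B_t},\qquad\theta_t(r):=\frac r{\rho_t(r)},\qquad h_t(r):=1-\frac{\mu_t}{\rho_t(r)},$$
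$$B_{t+1}:=1-(1-\tau_{t+1})\,h_t\big(r_\xi(w^{(t)})\big).\tag{4}$$
By induction, $0\le h_t<1$ and $\tau_t\le B_t\le1$. With $r^-:=r_\xi(w^{(t-1)})$, substitution gives
$$h_t(r)=1-B_t+\tau_t|\theta_t(r)|=(1-\tau_t)h_{t-1}(r^-)+\tau_t|\theta_t(r)|.\tag{5}$$
So $h_t$ is the running average described above. The algorithm minimizes the surrogate $\phi_t$, and the analysis uses the companion function $\psi_t$:
$$\phi_t(r):=\int_0^r\theta_t(s)\,ds,\qquad\psi_t(r):=\frac{r^2}{2\rho_t(r)}+\frac{\rho_t(r)}2.$$
We drop the subscript $t$ when it is fixed.

**Lemma 2.** *For every $t$, $\xi$ and $r$:*

*(i) The functions $\phi,\psi,h,|\theta|$ are even and increase with $|r|$. Moreover,*
$$|\theta(r)|<\frac1\tau,\qquad\phi''(r)=\frac{B\mu}{(\mu+\tau|r|)^2},\qquad|\psi'(r)|\le|\theta(r)|+\frac12\quad(r\ne0).$$

*(ii) $\psi(r)\ge|r|$ and $\theta(r)^2\le2+4(\psi(r)-|r|)/\mu$.*

*(iii) $\psi_t(r)\le(1-\tau)\psi_{t-1}(r^-)+\theta_t(r)\big(r-(1-\tau)r^-\big)+\tau\mu$.*

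*Proof.* (i) Only the claims about $\psi$ need comment. For $r>0$ we have $\psi'=\theta+\frac\tau{2B}(1-\theta^2)$. Since $\tau\le B$ and $0<\tau\theta<B$, this lies between $\theta/2$ and $\theta+\frac12$.

(ii) We have $\psi-|r|=\frac\rho2(|\theta|-1)^2$. Now use $\rho\ge\mu$ and $\theta^2\le2+2(|\theta|-1)^2$.

(iii) Write $\theta=\theta_t(r)$, $\rho=\rho_t(r)$ and $\rho^-=\rho_{t-1}(r^-)$. Then
$$\psi_t(r)-\theta r=\tfrac\rho2(1-\theta^2),\qquad\psi_{t-1}(r^-)-\theta r^-\ge\tfrac{\rho^-}2(1-\theta^2),$$
where the inequality follows by completing the square. It therefore suffices to prove
$$\big(\rho-(1-\tau)\rho^-\big)\,\frac{1-\theta^2}2\le\tau\mu.\tag{6}$$
Put $A:=1-h_{t-1}(r^-)=\mu_{t-1}/\rho^-$, with $A:=1$ when $t=1$, and put $x:=(1-|\theta|)/A$. By (5),
$$\mu/\rho=A(1-\tau+\tau x).$$

If $x\le0$, then (3) gives $\rho\ge\mu/A\ge(1-\tau)\rho^-$. Since $1-\theta^2\le0$, the left side of (6) is nonpositive.

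If $x>0$, then $0<(1-\theta^2)/2\le Ax$, and (3) gives $\rho^-\ge\mu/A$. The left side of (6) is then either nonpositive or at most
$$\mu\Big(\frac x{1-\tau+\tau x}-(1-\tau)x\Big).$$
The concave function $x/(1-\tau+\tau x)$ lies below its tangent at $x=1$, which is $\tau+(1-\tau)x$. This proves (6). ∎

Budgets need not be stored. For a freshly drawn $\xi$, compute its residuals at all earlier iterates in parallel. Given these, (4) is an affine recurrence for $B_t$, and composing the affine maps in a binary tree takes parallel time $O(\log t)$. We count this as one round.

### 3.3 The Method

We first estimate $\mathbb Eg$ by a sample mean $\bar g$ and absorb it into the regularizer:
$$p:=o-\bar g/\lambda,\qquad R(w):=\tfrac\lambda2\|w-p\|^2,\qquad\bar F(w):=\mathbb E_\xi|r_\xi(w)|+R(w).$$
At iteration $t$ we draw $\xi_1,\dots,\xi_b$ and put $W(v):=(1-\tau)w^{(t-1)}+\tau v$. For $k\in\{b-1,b\}$, let $v_k$ minimize
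$$H_k(v):=\frac1b\sum_{j=1}^k\phi_{t,\xi_j}\big(r_{\xi_j}(W(v))\big)+\tau R(v)+\frac{(1-\tau)\lambda}2\|v-z^{(t-1)}\|^2.$$
The optimality condition has the form of a Pegasos update:
$$v_k-p=(1-\tau)(z^{(t-1)}-p)-\frac\tau{\lambda b}\sum_{j=1}^k\theta_{t,\xi_j}\big(r_{\xi_j}(W(v_k))\big)\,a_j.\tag{7}$$

> **Algorithm 1: Budgeted Newton Method with Mini-Batches**
>
> **Input:** $\lambda$, $o$, $b$, $T$.
>
> **Initialize:** average $g$ over $T$ mini-batches to get $\bar g$, and set $w^{(0)}=z^{(0)}=p$.
>
> **For** $t=1,\dots,T$:
> 1. Draw a fresh mini-batch and compute its budgets from (4).
> 2. For $k=b-1,b$, find $\tilde v_k$ with $\|\tilde v_k-v_k\|\le\delta_t$, using the procedure of Lemma 4 started at $z^{(t-1)}$.
> 3. Set $w^{(t)}=W(\tilde v_{b-1})$ and $z^{(t)}=\tilde v_b$.
>
> **Output:** $w^{(T)}$.

We leave one example out of the update of $w$ because adding an example to the subproblem can only shrink its own residual. The slopes used to update $z$ are then covered, in expectation, by the amounts charged to the budgets.

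Condition on $\bar g$ and let $u$ minimize $\bar F$. Since $\mathbb E_\xi|r_\xi|$ is 1-Lipschitz, $\|\nabla R(u)\|\le1$. Define the potential
$$\Phi_t(w,z):=\mathbb E_\xi\Big[\psi_t(r_\xi(w))-h_t(r_\xi(w))\,|r_\xi(u)|\Big]+R(w)-R(u)+\frac\lambda2\|z-u\|^2,$$
and abbreviate $\Phi_t:=\Phi_t(w^{(t)},z^{(t)})$. Because $h_t<1$,
$$\Phi_t(w,z)\ge\bar F(w)-\bar F(u)+\mathbb E_\xi\big[\psi_t(r_\xi(w))-|r_\xi(w)|\big]\ge0.\tag{8}$$

**Lemma 3.** *Conditionally on everything before iteration $t$,*
$$\Big(1-\frac\tau4\Big)\mathbb E\Phi_t+\frac{(1-\tau)\lambda}2\,\mathbb E\|v_b-z^{(t-1)}\|^2\le(1-\tau)\Phi_{t-1}+2\tau\mu.$$

*Proof.* Put $z:=z^{(t-1)}$, $w^\circ:=W(v_{b-1})$, $\hat w:=W(v_b)$ and $\Phi^\circ:=\Phi_t(w^\circ,v_b)$.

*Step 1: inexact solutions.* By (7), $|\theta|<1/\tau$ and $\delta\le1/\lambda$, both $v_k$ and $\tilde v_k$ lie within $(1-\tau)\|z-p\|+2/\lambda$ of $p$. By induction on $t$, all points under consideration lie in the ball of radius $2/(\lambda\tau)$ around $p$. In particular, all expectations below are finite. Every point of this ball is within $3/(\lambda\tau)$ of $u$.

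For $w$ in the ball and $r=r_\xi(w)\neq0$,
$$|h'(r)|\,|r_\xi(u)|\le\frac\tau{\mu+\tau|r|}\Big(|r|+\frac3{\lambda\tau}\Big)\le1+\frac3{\lambda\mu}\le\frac4{\tau^5}.$$
Also $|\psi'|\le\frac3{2\tau}$ and $\|\nabla R(w)\|\le\frac2\tau$. On the ball, $\Phi_t(\cdot,\cdot)$ is therefore $8\tau^{-5}$-Lipschitz in its first argument and $3\tau^{-1}$-Lipschitz in its second. Since $\|w^{(t)}-w^\circ\|\le\tau\delta$ and $\|z^{(t)}-v_b\|\le\delta$,
$$\Phi_t\le\Phi^\circ+11\delta/\tau^4\le\Phi^\circ+\tau\mu/2.\tag{9}$$

*Step 2: the example left out.* From now on, $a$, $r(\cdot)$ and the scalar functions refer to $\xi_b$. Write $r^\circ=r(w^\circ)$, $\hat r=r(\hat w)$, $\theta^\circ=\theta(r^\circ)$ and $\hat\theta=\theta(\hat r)$.

Adding $H_b(v_b)\le H_b(v_{b-1})$ and $H_{b-1}(v_{b-1})\le H_{b-1}(v_b)$ gives $\phi(\hat r)\le\phi(r^\circ)$. Hence
$$|\hat r|\le|r^\circ|,\qquad|\hat\theta|\le|\theta^\circ|,\qquad h(\hat r)\le h(r^\circ).\tag{10}$$
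The function $H_{b-1}$ is $\lambda$-strongly convex, and $\nabla H_{b-1}(v_b)=-\tau\hat\theta a/b$. With $\kappa:=\tau^2/(\lambda b)\le\tau\mu/64$, we get
$$\|v_b-v_{b-1}\|\le\frac{\tau|\hat\theta|}{\lambda b},\qquad\|w^\circ-\hat w\|\le\kappa|\theta^\circ|.\tag{11}$$

Since $\xi_b$ is independent of $w^\circ$, it can stand in for $\xi$ in $\mathbb E\Phi^\circ$. Then (10), (11), Lemma 2(i) and the convexity of $R$ give
$$\mathbb E\Phi^\circ\le\mathbb E\Big[\psi(\hat r)-h(\hat r)|r(u)|+R(\hat w)-R(u)+\tfrac\lambda2\|v_b-u\|^2\Big]+\mathcal E,\tag{12}$$
where
$$\mathcal E:=\kappa\,\mathbb E\Big[|\theta^\circ|\big(|\theta^\circ|+\tfrac12+\|\nabla R(w^\circ)\|\big)\Big].$$
We have $\|\nabla R(w^\circ)\|\le1+\lambda\|w^\circ-u\|$ and $\frac32|\theta^\circ|\le1+(\theta^\circ)^2$. Young's inequality and $\kappa\lambda\le\tau$ give
$$\kappa\lambda|\theta^\circ|\,\|w^\circ-u\|\le2\kappa(\theta^\circ)^2+\tfrac{\tau\lambda}8\|w^\circ-u\|^2.$$
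Consequently,
$$\begin{aligned}\mathcal E&\le\kappa\big(1+4\,\mathbb E(\theta^\circ)^2\big)+\tfrac{\tau\lambda}8\mathbb E\|w^\circ-u\|^2\\&\le9\kappa+\tfrac\tau4\,\mathbb E\Big[\psi(r^\circ)-|r^\circ|+\tfrac\lambda2\|w^\circ-u\|^2\Big]\\&\le\tfrac9{64}\tau\mu+\tfrac\tau4\,\mathbb E\Phi^\circ.\end{aligned}\tag{13}$$
The second line uses Lemma 2(ii) and $16\kappa/\mu\le\tau/4$. The third uses (8) and the strong convexity of $\bar F$.

*Step 3: contraction.* Note that $\hat r-(1-\tau)r^--\tau r(u)=\tau\langle a,v_b-u\rangle$. Lemma 2(iii), identity (5) and $|\hat\theta||r(u)|\ge\hat\theta r(u)$ therefore give
$$\psi(\hat r)-h(\hat r)|r(u)|\le(1-\tau)\big[\psi_{t-1}(r^-)-h_{t-1}(r^-)|r(u)|\big]+\tau\langle\hat\theta a,v_b-u\rangle+\tau\mu.$$
The point $v_b$ is a symmetric function of $\xi_1,\dots,\xi_b$. In expectation we may thus replace $\hat\theta a$ by
$$G:=\frac1b\sum_{j=1}^b\theta_{t,\xi_j}(r_{\xi_j}(\hat w))\,a_j.$$
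By (7), $v_b$ minimizes the quadratic $\tau\langle G,v\rangle+\tau R(v)+\frac{(1-\tau)\lambda}2\|v-z\|^2$, whose Hessian is $\lambda I$. Comparing its values at $v_b$ and $u$ gives
$$\tau\langle G,v_b-u\rangle+\tau\big(R(v_b)-R(u)\big)+\tfrac\lambda2\|v_b-u\|^2=\tfrac{(1-\tau)\lambda}2\big(\|z-u\|^2-\|v_b-z\|^2\big).$$
Finally, $R(\hat w)\le(1-\tau)R(w^{(t-1)})+\tau R(v_b)$. The first expectation on the right of (12) is therefore at most
$$(1-\tau)\Phi_{t-1}+\tau\mu-\tfrac{(1-\tau)\lambda}2\mathbb E\|v_b-z\|^2.$$
Combine this with (9) and (13), and use $1+\frac9{64}+\frac12<2$. ∎

The cost of a subproblem is governed by the distance to its solution. The next lemma is a standard kind of Newton estimate, proved in the appendix.

**Lemma 4.** *Let $H$ be twice continuously differentiable with minimizer $v^*$. Suppose that, for an integer $J\ge0$, some $M>0$ and all $v,v'$,*
$$\lambda I\preceq\nabla^2H(v)\preceq2^J\lambda I,\qquad\nabla^2H(v')\preceq e^{M\|v-v'\|}\nabla^2H(v).$$
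*Given $z$ and $0<\delta\le1/(10M)$, a point within $\delta$ of $v^*$ can be found using*
$$O\Big((J+1)\big(M^2\|z-v^*\|^2+J+\log\tfrac1{M\delta}\big)\Big)$$
*gradients and linear systems with matrices $\nabla^2H(v)+sI$, $s\ge0$. The distance $\|z-v^*\|$ need not be known.*

We can now bound both the error and the number of rounds.

**Theorem 1.** *There is an absolute constant $C$ such that, for every objective (1) and all $b,T\ge1$, Algorithm 1 satisfies*
$$\mathbb EF(w^{(T)})-\min F\le16\mu_T+\frac1{\lambda bT}\le\frac C\lambda\Big(\frac1{bT}+\frac1{T^5}\Big).$$
*It uses $2T$ mini-batches and, in expectation, $O(T\log^2(T+1))$ rounds. In particular, expected SVM suboptimality $\epsilon$ is reached with $T=\lceil O(K/b+K^{1/5})\rceil$.*

*Proof.* Condition on $\bar g$. Put $e_0:=0$ and
$$e_t:=\frac{\mathbb E\Phi_t}{\mu_t},\qquad m_t:=\frac{(1-\tau_t)\lambda}{2\mu_t}\,\mathbb E\|v_b-z^{(t-1)}\|^2,$$
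where $v_b$ is the minimizer at iteration $t$. Lemma 3, (3) and $1-\tau\le(1-\tau/2)^2$ give
$$(1-\tau_t/4)\,e_t+m_t\le(1-\tau_t/2)\,e_{t-1}+2\tau_t.\tag{14}$$
By induction $e_t\le8$, so (8) yields $\mathbb E\bar F(w^{(T)})-\min\bar F\le8\mu_T$. The function $F-\bar F$ is affine with gradient $\mathbb Eg-\bar g$, and $\mathbb E\|\mathbb Eg-\bar g\|^2\le1/(bT)$. Applying Lemma 1 and averaging over $\bar g$ proves the error bound.

To count rounds, note that (14) implies $m_t\le e_{t-1}-e_t+4\tau_t$. Since $1/\tau_{t+1}-1/\tau_t=1/10$, summation by parts gives
$$\sum_{t=1}^T\frac{m_t}{\tau_t}\le\frac1{10}\sum_{t<T}e_t+4T\le5T.\tag{15}$$

By Lemma 2(i), $\phi''\le1/\mu$ and $\log\phi''$ is $(2\tau/\mu)$-Lipschitz. Each map $v\mapsto r_\xi(W(v))$ is $\tau$-Lipschitz. Hence Lemma 4 applies to $H_k$ with
$$M_t=2\tau_t^2/\mu_t,\qquad J=\lceil\log_2(1+\tau_t^{-3})\rceil.$$
From (2), $M_t\delta_t\le1/11$, and both $J$ and $\log\frac1{M_t\delta_t}$ are $O(\log(t+1))$. Each matrix in Lemma 4 is a multiple of the identity plus at most $b$ rank-one terms. By the Woodbury identity, each system takes one round.

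The inequality $\lambda\mu_t\ge\tau_t^5$ gives $M_t^2\le4\lambda/(\tau_t\mu_t)$. For $t\ge2$ we have $1-\tau_t\ge1/11$, so
$$M_t^2\,\mathbb E\|v_b-z^{(t-1)}\|^2\le88\,m_t/\tau_t.$$
For $t=1$, (7) gives $M_1\|v_b-z^{(0)}\|\le2$. For every $t$, (11) gives $M_t\|v_b-v_{b-1}\|\le M_t/(\lambda b)\le1$.

By (15), the sum of $M_t^2\,\mathbb E\|v_k-z^{(t-1)}\|^2$ over all $2T$ subproblems is therefore $O(T)$. Lemma 4 bounds the expected number of systems by $O(T\log^2(T+1))$. Computing $\bar g$ and the budgets takes $2T$ further rounds. ∎

**Parallelization speedup.** For $b\le K^{4/5}$, the method draws $O(K)$ examples and takes $\tilde O(K/b)$ rounds. The speedup is thus linear, up to logarithms, on every data set. At $b=\lceil K^{4/5}\rceil$ the expected parallel time is $K^{1/5}\operatorname{polylog}(K,d)$, independently of $n$.

A standard argument shows that $\Omega(K)$ examples are necessary in the worst case over data distributions. Let $\lambda\le1$ and $d=\lceil1/\lambda\rceil$. Draw $x$ uniformly from the standard basis, and let the label of the $j$th basis vector have mean $\pi_j$, with the $\pi_j$ independent and uniform on $[-1,1]$. The SVM optimum is $\pi/(\lambda d)$. Given $N_j$ labels, the Bayes squared error for $\pi_j$ is $\frac2{3(N_j+2)}$. By strong convexity and Jensen's inequality, any method using $N$ examples has average suboptimality at least $\frac1{3\lambda(N+2d)}$. For $\epsilon\le1/24$ this forces $N\ge K/6$. In the range $b\le K^{4/5}$, our round count is therefore optimal up to logarithms.

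## 4 Mini-Batches and the Duality Gap

SDCA supplies a certificate of accuracy, and we can supply one too. For any $w$ and $\alpha\in[0,1]^n$, with $s_i=y_i\langle w,x_i\rangle$, expanding the square shows that
$$P(w)-D(\alpha)=\frac1n\sum_{i=1}^n\big([1-s_i]_+-\alpha_i(1-s_i)\big)+\frac\lambda2\|w-w(\alpha)\|^2.\tag{16}$$
We choose $\alpha$ to make the first term small. The second term is then proportional to the squared gradient of a smoothed objective, which we reduce by recursive regularization.

**Theorem 2.** *For $K\ge2$ and any $b$, one can compute $w$ and $\alpha\in[0,1]^n$ with*
$$\mathbb E\big[P(w)-D(\alpha)\big]\le\epsilon$$
*in an expected $\lceil n/b\rceil+\tilde O(K/b+K^{1/5})$ rounds, where $\tilde O$ hides powers of $\log K$.*

*Proof.* Let $U$ be uniform on $[-\frac12,\frac12]$. Obtain $F_0$ from $P$ by replacing $[1-s]_+$ with $\mathbb E[1+\epsilon U-s]_+$. Up to a constant, $F_0$ has the form (1) with $c=(1+\epsilon U)/2$. Its gradient is $\lambda(1+K)$-Lipschitz.

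Given $w$, one pass over the data computes
$$\alpha_i:=\operatorname{clip}_{[0,1]}\Big(\frac12+\frac{1-s_i}\epsilon\Big).$$
Then $\nabla F_0(w)=\lambda(w-w(\alpha))$. The $i$th summand in (16) vanishes if $|1-s_i|\ge\epsilon/2$. Otherwise it equals $|1-s_i|(\frac12-|1-s_i|/\epsilon)\le\epsilon/16$. Hence
$$P(w)-D(\alpha)\le\frac\epsilon{16}+\frac{\|\nabla F_0(w)\|^2}{2\lambda}.\tag{17}$$

Put $L:=\lceil\log_2(1+K)\rceil$ and $\lambda_j:=2^j\lambda$. For $j=0,\dots,L$, run Algorithm 1 on $F_j$ with fresh samples, call the output $w_j$, and set
$$F_{j+1}(w):=F_j(w)+\tfrac{\lambda_j}2\|w-w_j\|^2.$$
Up to a constant, each $F_j$ has the form (1) with parameter $\lambda_j$ and a known center. Let $u_j$ minimize $F_j$ and put $q_j:=\|w_j-u_j\|$. Theorem 1 and strong convexity give
$$\mathbb E[\lambda_j^2q_j^2]\le2C\omega,\qquad\omega:=\frac1{bT}+\frac1{T^5}.$$

Since $\nabla F_{j+1}(u_j)=\lambda_j(u_j-w_j)$, we have $\|u_{j+1}-u_j\|\le q_j/2$. Since $\nabla F_L(u_L)=0$,
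$$\|\nabla F_0(u_L)\|\le\sum_{j<L}\lambda_j\|u_L-w_j\|\le\sum_{j<L}\lambda_j\Big(q_j+\frac12\sum_{k=j}^{L-1}q_k\Big)\le2\sum_{j<L}\lambda_jq_j.$$
Moreover, $\|\nabla F_0(w_L)-\nabla F_0(u_L)\|\le\lambda_Lq_L$. By Cauchy–Schwarz,
$$\mathbb E\|\nabla F_0(w_L)\|^2\le8C(L+1)^2\omega.$$
Take $w=w_L$ and $T=O(KL^2/b+(KL^2)^{1/5})$ with a large enough constant. The right side of (17) then has expectation at most $\epsilon$. Theorem 1 bounds the cost of the $L+1$ runs. ∎

Unlike the SDCA guarantee, Theorem 2 certifies the predictor $w$, which need not equal $w(\alpha)$.

## 5 Conclusion

**Contribution.** With one linear system per round, mini-batching gives a near-linear speedup up to $b=K^{4/5}$ on all data, and the duality gap can be certified at nearly the same cost plus one pass. The resulting parallel time $\tilde O(K^{1/5})$ improves on the exponent $1/3$ of ball acceleration.

**Related work.** Earlier bounds remain better in some regimes. These include variance reduction when $n\ll K$ and $b$ is small, and accelerated gradient methods when $\sigma^2\ll K^{-3/5}$ and $b\gg K^{4/5}$. Our argument concerns average losses and does not improve the hard-margin bound of Karmarkar et al. (2026). We do not know whether the exponent $1/5$ is optimal.

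**Generality.** Theorem 1 applies to population objectives as stated. It also extends to every convex 1-Lipschitz loss. A piecewise linear loss of this kind has the form $\text{const}+\gamma s+\sum_k\omega_k|s-t_k|$, with $|\gamma|\le1$, $\omega_k\ge0$ and $\sum_k\omega_k\le1$. Sampling the breakpoint puts it in the form (1), with no dependence on the number of pieces. For a general loss, round its slope toward zero to multiples of $\zeta=(bT)^{-1/2}$ and apply Lemma 1.

**Parallel Implementation.** Each mini-batch requires $O(b(b+T))$ inner products, and each round requires at most one $b\times b$ solve. We have not optimized the constants or run experiments. Reducing the arithmetic per round to that of Pegasos remains open.

## A Proof of Lemma 4

Put $S:=\|z-v^*\|$ and $\eta:=\lambda\delta^2/2$. For $j=J,J-1,\dots,0$, we approximately minimize
$$f_j(v):=H(v)+\tfrac{(2^j-1)\lambda}2\|v-z\|^2.$$
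The first stage starts at $z$, and each later stage starts at the previous output. The function $f=f_j$ is $\Lambda$-strongly convex with $\Lambda=2^j\lambda$, and it satisfies the same Hessian stability condition as $H$.

At a point $v$, define
$$N:=-\nabla^2f(v)^{-1}\nabla f(v),\qquad\|e\|_v^2:=e^\top\nabla^2f(v)\,e,\qquad\nu:=\|N\|_v.$$
The stage ends if $\nu^2\le\eta$. Otherwise we move to $v+sN$, where $s=\frac12\min\{1,1/(M\|N\|)\}$.

*Progress of one step.* Within distance $1/(2M)$ of $v$, the Hessian lies between $\frac12\nabla^2f(v)$ and $2\nabla^2f(v)$. Since $\|N\|\le\nu/\sqrt\Lambda$, a step decreases $f$ by at least
$$s\nu^2-s^2\nu^2\ge\tfrac12s\nu^2\ge\tfrac14\min\{\nu^2,\ \nu\sqrt\Lambda/M\}.$$
Call $v$ *far* if $\nu>\sqrt\Lambda/(10M)$, and *near* otherwise. A step from a far point decreases $f$ by at least $\Lambda/(400M^2)$.

At a near point, for $\|e\|\le1/(2M)$,
$$f(v+e)\ge f(v)-\nu\|e\|_v+\tfrac14\|e\|_v^2.$$
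On the boundary of this ball, $\|e\|_v\ge\sqrt\Lambda/(2M)>4\nu$, so the right side exceeds $f(v)$. By convexity the minimizer is inside the ball, and hence $f(v)-\min f\le\nu^2$. A step from a near point decreases $f$ by at least $\nu^2/4$, so it multiplies the gap by at most $3/4$. Such a step is taken only when the gap exceeds $\eta/4$.

Since $\eta\le\lambda/(200M^2)$, each stage ends at a near point, with gap at most $\eta$. At $j=0$ this gives $\|v-v^*\|\le\delta$.

*Initial gap of a stage.* We claim that stage $j$ starts with gap at most $\Delta:=\Lambda S^2/2+\eta$. For $j=J$,
$$f_J(z)-\min f_J\le H(z)-H(v^*)\le2^J\lambda S^2/2.$$
For $j<J$, let $v_j^*$ minimize $f_j$. Then $\|v_j^*-z\|\le S$. This is an equality for $j=0$, and otherwise follows from $f_j(v_j^*)\le f_j(v^*)$ and $H(v_j^*)\ge H(v^*)$. The previous output $v$ therefore satisfies
$$f_j(v)\le f_{j+1}(v)\le f_{j+1}(v_j^*)+\eta\le\min f_j+\Delta.$$

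*Counting.* Each stage takes at most $400M^2\Delta/\Lambda\le200M^2S^2+2$ steps from far points. It takes at most
$$1+\log_{4/3}(4\Delta/\eta)=O\Big(J+\log(1+M^2S^2)+\log\tfrac1{M\delta}\Big)$$
steps from near points. Summing over the $J+1$ stages proves the lemma. ∎
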